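# The Price of Service Errors in Peer-to-Peer Social Norms with Redirected Requests

Claude

*Autonomous unpublished manuscript*

*Abstract*—When uploads can be lost, a social norm must sometimes punish compliant peers. In the threshold norms of Zhang and van der Schaar, the resulting welfare loss stays bounded away from zero however patient the peers are. In their network, however, a rejected request is redirected, so upload work can be moved between peers without destroying welfare. We ask how much loss is unavoidable once this freedom is used optimally. We consider a continuum of identical peers with spare upload capacity and truthful clients, and a tracker that assigns upload quotas and may update reputations randomly. For any fixed number of connections, and any review rule at least as informative as the original one-bit review, we prove that the smallest stationary loss is $\Theta(e^{-I/(1-\delta)})$ as the discount factor $\delta$ tends to one. The upper and lower bounds differ by a constant factor, and the exponent $I$ is determined by a one-period contracting problem. When the tracker counts deliveries, a flat credit per delivered chunk attains this order. In that case no secret or nonstationary protocol achieves a larger exponent, in any Nash equilibrium.

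## I. INTRODUCTION

Peer-to-peer (P2P) multimedia networks rely on costly uploads between strangers. Following Kandori [2], Zhang and van der Schaar [1] regulate such networks by social norms. A tracker records whether a peer completed all its prescribed uploads in a period, and a peer that did not is excluded for a while. A lost upload looks like a refusal, so compliant peers are excluded too.

One feature separates [1] from the usual random matching model: a rejected request is passed on until some server accepts it. In [1, Sec. III.E] this lets active peers of lower reputation carry more of the load. Extra work is a punishment that wastes nothing, since it relieves another peer. Yet it cannot be the only punishment, because a peer that never uploads is not hurt by receiving more requests. Some downloads must be denied, and service errors will cause some of the denials to fall on compliant peers. We determine how many.

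Earlier work on rating protocols with errors mostly uses one-to-one matching, where the load cannot be moved. The stationary norms of [3] fall short of the optimum. Xiao and van der Schaar [4] approach it with nonstationary recommendations as $\delta\to1$. In token systems, the idea of giving work to the poorest agent is studied by Johnson, Simchi-Levi and Sun [5]. Ashlagi, Kerimov and Tamuz [6] show that it gives exponential tails for balances in large populations, in a model without incentive constraints.

In repeated games with imperfect monitoring, the general convergence rates are powers of $1-\delta$ [7], and withholding feedback does not improve the power [8]. Faster rates are possible when utility can be moved between agents for free. The closest result we know is due to Blanchard and Jaillet [9]. For allocation among finitely many agents whose private values can tie, they bound the loss above by $O((1-\delta)e^{-C/\sqrt{1-\delta}})$. Their model differs from ours. We know of no earlier result in these literatures that identifies an exponentially small optimal loss up to a constant factor.

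Under the assumptions of Section II, our results are as follows.

- *The optimal loss.* Over all sustainable social norms, the smallest loss is $\Theta(e^{-I/(1-\delta)})$. This order is attained by a norm in which reputation is a debt that bears interest (Proposition 2).
- *The number of reputations.* Order $1/(1-\delta)$ reputations are necessary for any positive exponent, and sufficient for any exponent below $I$ (Propositions 2 and 3).
- *The review rule.* We compute $I$ for the one-bit review of [1] and for the review that counts deliveries. As errors become rare, the ratio of the two exponents tends to the upload capacity (Proposition 4).
- *Arbitrary protocols.* No protocol improves on the exponent of the counting review, in a population of any size (Proposition 5).
- *Altruistic peers.* If altruists are a minority and their uploads are shared evenly, they raise both exponents (Proposition 6).

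Several tools are borrowed. Continuation values as state variables go back to [10], and their implementation as a credit line appears in [11]. Integrals of local adjustment coefficients come from ruin theory [12], as does the idea of maximizing such a coefficient over controls [13]. Here the controls must be incentive compatible, the market for uploads must clear, and only constant factors may be lost.

Section II describes the model. Section III solves the design problem. Section IV treats arbitrary protocols and altruistic peers. Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

*A. Considered P2P networks*

As in [1], there is a continuum of peers with permanent identities. Each wants $n=\lambda b>0$ chunks per period, where $b$ is its number of connections and $\lambda$ is their rate of use. An attempted upload costs the server $c>0$. It is lost with probability $\varepsilon\in(0,1)$, independently of everything else, and otherwise gives the client a benefit $r$. We write
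$$p=1-\varepsilon,\qquad \rho=pr,$$
and assume $\rho>c$. Clients report deliveries truthfully but cannot tell a loss from a refusal. A server chooses its attempts for a period before learning their outcomes.

A peer can attempt at most $u$ uploads per period, where $u$ is an integer. We assume spare capacity, $u>n$.

*B. Social norms*

A peer asked for $m$ uploads produces a delivery vector in $\{0,1\}^m$. A *review rule* maps this vector to a *report*. We require only that the all-ones vector has a report of its own. The *one-bit review* of [1] reports whether all chunks arrived. The *counting review* reports how many arrived. Under compliance, every possible report has probability at least
$$\pi=\min\{\varepsilon,p\}^u .$$

Given the review rule, a *social norm* consists of:

1. a finite set $\Theta$ of reputations;
2. a download allowance $d(\theta)\in[0,n]$ and an upload quota $m(\theta)\in\{0,\dots,u\}$;
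3. a reputation scheme, which draws the next reputation $\theta'$ from a distribution determined by $\theta$ and the report;
4. a distribution $\eta$ on $\Theta$ that is stationary under compliance and is *balanced*, meaning $\mathbb E_\eta m=\mathbb E_\eta d$.

The network starts in $\eta$. Permitted requests are redirected until they reach a server with unfilled quota, and balance makes the totals agree. Quotas are our formalization of redirection. For integer $n$, the uniform threshold norms of [1] are the case in which $d=m=n$ for active peers and $d=m=0$ for the others.

*C. Utilities*

Let $\mathbb E_A$ denote expectation when the peer attempts only the uploads in $A\subseteq\{1,\dots,m\}$. A plain $\mathbb E$ refers to compliance. The overall utility of a compliant peer is the unique solution of
$$V(\theta)=\rho d(\theta)-cm(\theta)+\delta\,\mathbb E V(\theta'). \tag{1}$$

*Definition 1 {Sustainability}.* A social norm is sustainable if
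$$V(\theta)\ge \rho d(\theta)-c|A|+\delta\,\mathbb E_A V(\theta')\quad\text{for all }\theta\text{ and }A. \tag{2}$$

By the one-shot deviation principle, (2) says that compliance is optimal. The social utility is
$$U=(1-\delta)\mathbb E_\eta V=(\rho-c)n(1-\ell),\qquad \ell=1-\mathbb E_\eta d/n. \tag{3}$$
The *loss* $\ell$ is thus both the fraction of requests denied and the fraction of first-best welfare forgone. Let $\ell^*(\delta)$ be its infimum over sustainable norms.

Throughout, constants may depend on $(n,u,r,c,\varepsilon)$ and on the review rule. They never depend on $\delta$ or on the norm.

## III. OPTIMAL DESIGN OF SOCIAL NORMS

*A. Norms that do not move the load*

A standard value-burning argument, of the kind used in [14], shows why the load must be moved.

**Proposition 1.** If a sustainable norm has $m(\theta)=d(\theta)$ for all $\theta$, then
$$\ell\ge\min\Big\{1,\frac{\varepsilon c}{p(\rho-c)n}\Big\}.$$

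*Proof*: Let $\theta$ attain the largest value $V^*$. If $m(\theta)=0$, then (1) gives $V^*\le0$, so $\ell=1$.

Otherwise put $W=\delta(V^*-V(\theta'))\ge0$, and let $A$ omit one upload. Omitting an upload has the same effect on the report as conditioning on its loss. With (2), this gives $\mathbb EW+c\le\mathbb E_AW\le\mathbb EW/\varepsilon$. Hence $\mathbb EW\ge\varepsilon c/p$, and
$$U\le(1-\delta)V^*=(\rho-c)m(\theta)-\mathbb EW\le(\rho-c)n-\varepsilon c/p.\quad ∎$$

*B. Debts and contracts*

*Definition 2 {Contract}.* A contract is a quota $m\in\{0,\dots,u\}$ together with a real function $z$ of the report such that
$$\mathbb Ez=cm,\qquad \mathbb E_Az\le c|A|\quad\text{for all }A. \tag{4}$$

A contract repays a compliant peer's cost on average and leaves no profit from shirking. Taking $A=\emptyset$ shows that $z\le0$ at the report of the all-zero vector. In particular, $z\le 0$ with probability at least $\pi$.

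The *all-or-nothing contract* $z_m^0$ pays $cm/p^m$ if all chunks arrive, and zero otherwise. It is available under every review rule.

Define the interest rate, the denied downloads and the *debt* by
$$i=\frac{1-\delta}{\delta},\qquad w(\theta)=n-d(\theta),\qquad x(\theta)=\frac{\rho n}{i}-\delta V(\theta).$$
Define the credit $Z$ earned in a period by
$$x(\theta')=(1+i)x(\theta)-\rho w(\theta)-Z. \tag{5}$$

**Lemma 1.** In a sustainable norm, $0\le x\le\rho n/i$, and $(m(\theta),\mathbb E[Z\mid\text{report}])$ is a contract for every $\theta$. Moreover,
$$i\,\mathbb E_\eta x=\rho\,\mathbb E_\eta w+c\,\mathbb E_\eta m=cn+(\rho-c)n\ell, \tag{6}$$
where only the second equality uses balance. Conversely, if some function $x$ on $\Theta$ yields a contract through (5) at every $\theta$, then (2) holds.

*Proof*: Clearly $V\le\rho n/(1-\delta)$. Applying (2) with $A=\emptyset$ at a minimizer of $V$ gives $V\ge0$.

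Substitution in (5) gives $Z=\rho d(\theta)+\delta V(\theta')-V(\theta)$. So (1) and (2) are equivalent to (4), and the converse follows because (1) has a unique solution. Averaging (5) over $\eta$ gives (6). ∎

For $s>0$, let
$$R(s)=\sup_{(m,z)}\Big\{-\frac1s\ln\mathbb Ee^{-sz}\Big\}. \tag{7}$$
This is the largest certainty equivalent of a contract at risk aversion $s$. The peers are risk neutral. Risk matters to the designer because random credits can push a debt up to its limit.

Call a contract *bounded* if $\max z\le B_0:=2cu/\pi$.

**Lemma 2.** (1) Bounded contracts satisfy $|z|\le B_0/\pi$ and form a compact set containing every $z_m^0$. If $(m,z)$ is not bounded, then $\mathbb EG(z)\ge\mathbb EG(z_m^0)$ for every convex $G$.

(2) The supremum in (7) is attained by a bounded contract. The function $R$ is continuous and strictly decreasing, with $R(0+)=cu$ and $R(\infty)=0$.

*Proof*: See Appendix A. ∎

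Let $\varphi(y)=R^{-1}(y)$ for $0<y<cu$, and let $\varphi(y)=0$ for $y\ge cu$. Our exponent is
$$I=\int_{cn}^{\rho n}\varphi(y)\,dy=\int_0^\infty\big[\min\{R(s),\rho n\}-cn\big]_+\,ds. \tag{8}$$
It is finite, and it is positive because $u>n$ and $\rho>c$.

*C. The optimal loss*

The following is our main result.

**Proposition 2.** There are constants $C,\gamma_0>0$ and $\delta_0<1$ such that the following hold for all $\delta\in[\delta_0,1)$.

(1) Every sustainable norm has $\ell\ge C^{-1}e^{-I/(1-\delta)}$.

(2) For each $\gamma\in(0,\gamma_0]$, there is a sustainable norm with
$$|\Theta|\le\frac{C}{\gamma(1-\delta)},\qquad \ell\le C\exp\Big(-\frac{I-C\gamma^2}{1-\delta}\Big).$$

In particular, taking $\gamma=\sqrt{1-\delta}$ shows that
$$\ell^*(\delta)=\Theta\big(e^{-I/(1-\delta)}\big)\quad\text{as }\delta\to1, \tag{9}$$
and that $O((1-\delta)^{-3/2})$ reputations suffice to attain this order.

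*Proof*: See Appendix B. ∎

The norm in part (2) has three modes.

- A peer with low debt *rests*. It downloads freely while its debt grows through interest.
- A peer with higher debt *works*. It downloads freely and uploads under the contract that attains $R(\varphi(ix))$.
- A peer near the debt limit is *suspended*. It downloads nothing but continues to upload.

The limits of integration in (8) have a direct meaning. By (6), the average interest charge is at least $cn$. No peer accepts a charge above $\rho n$, the value of its downloads. The loss is essentially the probability that bad luck carries a working peer from the first level to the second, or to the level $cu$ beyond which work no longer covers the interest.

*D. The number of reputations*

The next bound is in the spirit of the finite-memory bounds of Hellman and Cover [15].

**Proposition 3.** There is a constant $C>1$ such that, for every $\delta$, every sustainable norm has $\ell\ge\frac{c}{2\rho}C^{-|\Theta|}$.

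*Proof*: See Appendix C. ∎

Thus no fixed reputation set gives vanishing loss. Any positive exponent requires $\Omega(1/(1-\delta))$ reputations, and by Proposition 2 this order suffices for every exponent below $I$.

*E. The choice of review rule*

**Proposition 4.** (1) For the counting review,
$$R_{\rm cnt}(s)=-\frac us\ln\big(\varepsilon+pe^{-sc/p}\big). \tag{10}$$
For every $s$, this is attained by the quota $u$ and a credit of $c/p$ per delivered chunk. Every review rule has $R\le R_{\rm cnt}$.

(2) For the one-bit review,
$$R_{\rm bit}(s)=\max_{1\le m\le u}\Big\{-\frac1s\ln\big(1-p^m+p^me^{-scm/p^m}\big)\Big\}. \tag{11}$$

(3) As $\varepsilon\to0$ with $(n,u,r,c)$ fixed, the corresponding exponents satisfy
$$I_{\rm bit}\sim\ln\frac1\varepsilon\cdot\ln\min\Big\{\frac rc,\frac un\Big\},\qquad I_{\rm cnt}\sim u\,I_{\rm bit}.$$

*Proof*: See Appendix C. ∎

A tracker that counts deliveries therefore needs no bonuses or nonlinear penalties to attain (9). One piece rate serves at every reputation.

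## IV. ARBITRARY PROTOCOLS AND ALTRUISTIC PEERS

*A. Secret and nonstationary protocols*

A designer might try to hide reputations, vary the rules over time, or require incentives only at the outset. We now allow all of these.

In a *general protocol*, the population is finite or a continuum. The tracker keeps arbitrary records and sends arbitrary private messages, and peers may randomize. We retain only the physical assumptions of Section II.A:

- In period $t$ a peer chooses $m_t\le u$ attempts, possibly none, and receives $d_t\le n$ attempts.
- Attempts are delivered independently with probability $p$. Nobody except the server can distinguish a lost attempt from an omitted one.
- Every attempt has a server and a client, so $\mathbb Em_t=\mathbb Ed_t$ for a uniformly drawn peer.

The loss is $\ell=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E(1-d_t/n)$, which agrees with (3) for social norms.

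**Proposition 5.** Every Nash equilibrium of every general protocol satisfies
$$\ell\ge\exp\Big(-\frac{I_{\rm cnt}+o(1)}{1-\delta}\Big)\quad\text{as }\delta\to1,$$
uniformly over protocols, equilibria and population sizes.

*Proof*: See Appendix D. ∎

In the continuum, the stationary norm of Proposition 2 with the counting review therefore has the best exponent of any protocol. The proof gives $I_{\rm cnt}$ a second meaning. It exhibits a plan of partial free-riding that is profitable if unpunished, and whose relative entropy with respect to compliance is at most about $I_{\rm cnt}/(1-\delta)$.

*B. Altruistic peers*

As in [1, Sec. IV], suppose that a fraction $p_C<1/2$ of the peers download nothing and each attempt $n$ uploads per period, regardless of reputations. Altruists can destroy the incentives of a given threshold norm [1, Prop. 7], and they can crash a scrip system [16].

We assume that their uploads are spread evenly over the other peers, suspended peers included. We measure the loss on the demand that remains.

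**Proposition 6.** For each fixed $p_C<1/2$, (9) holds with $n$ replaced in (8) by $n'=n(1-2p_C)/(1-p_C)$. For the counting and one-bit reviews, the exponent is strictly increasing in $p_C$.

*Proof*: Each non-altruistic peer receives $np_C/(1-p_C)$ attempts whatever it does. This adds a constant to its utility and leaves the model of Section II with demand $n'$, which decreases in $p_C$.

By (10) and (11), $sR(s)$ is strictly increasing. Hence $y\varphi(y)$ is nonincreasing, and strictly decreasing on $(0,cu)$. The claim follows from
$$I=\int_c^\rho n'v\,\varphi(n'v)\,\frac{dv}{v}.\quad ∎$$

## V. ILLUSTRATIVE EXAMPLE

Take $n=1$, $u=2$, $r=3c$ and $\varepsilon=0.1$. By Proposition 1, every sustainable uniform threshold norm loses at least $6.5\%$ of first-best welfare, at every discount factor.

Numerical integration of (8) gives $I_{\rm bit}\approx0.79$ and $I_{\rm cnt}\approx2.4$. One spare upload per period thus makes the loss exponentially small, even with the one-bit review. Letting the tracker distinguish one delivery from none roughly triples the exponent. These are asymptotic statements, and we have not optimized the constants in Proposition 2.

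## VI. CONCLUSIONS

When requests can be redirected to peers with spare capacity, almost all punishment can take the form of extra work. We determined the remaining loss up to a constant factor, and showed that a piece rate with interest attains the best exponent of any protocol.

Our construction uses a continuum of identical peers, weak incentive constraints and a start in the stationary distribution. We have not studied convergence from other initial distributions, or whitewashing. Proposition 5 also holds for finite populations, but whether they can attain the same exponent remains open.

## APPENDIX A

PROOF OF LEMMA 2

(1) A bounded contract has nonnegative mean, and each report has probability at least $\pi$. Hence $\min z\ge-B_0/\pi$. The constraints (4) are closed, which gives compactness. Also $0\le z_m^0\le cu/\pi$.

Now let $\max z>B_0$. Since $z$ and $z_m^0$ have the same mean, it suffices to check that $\mathbb E(z-t)_+\ge\mathbb E(z_m^0-t)_+$ for all $t$. For $t\le0$ this is Jensen's inequality. For $t\ge cu/\pi$ the right side is zero. In between, the left side is at least $\pi(B_0-cu/\pi)=cu$, and the right side is at most $cm$.

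(2) By part (1), we may restrict (7) to bounded contracts. The objective is jointly continuous in the contract and in $s\ge0$, with value $cm$ at $s=0$. So the maximum is attained, $R$ is continuous, and $R(0+)=cu$.

The contract $z_1^0$ shows that $R>0$, so a maximizer has $m\ge1$. Every contract with $m\ge1$ is nonconstant, so its certainty equivalent strictly decreases in $s$. Therefore $R$ strictly decreases. Finally, $\Pr(z\le0)\ge\pi$ gives $R(s)\le s^{-1}\ln(1/\pi)$. ∎

A ONE-PERIOD ESTIMATE

Fix the constants
$$B=\rho n+B_0/\pi+1,\qquad S=\varphi(cn/2)+2,$$
$$a=\tfrac{\pi}{8}(cn)^2e^{-SB},\qquad s_1=\frac{I}{\rho n}.$$
For $y\in[cn/2,\rho n]$ and a bounded contract, put $\xi=y-z$, so that $|\xi|\le B-1$. Define
$$g(s)=\mathbb E\int_0^\xi e^{st}\,dt .$$

**Lemma 3.** We have $g'(s)\ge a$ for $|s|\le S$, and $g(\varphi(y))\ge0$. If $y<cu$ and the contract attains $R(\varphi(y))$, then $g(\varphi(y))=0$.

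*Proof*: Since $\xi\ge cn/2$ with probability at least $\pi$,
$$g'(s)=\mathbb E\int_0^\xi te^{st}dt\ge\tfrac12e^{-SB}\,\mathbb E\xi^2\ge a.$$
If $y\ge cu$, then $g(\varphi(y))=g(0)=y-cm\ge0$.

If $y<cu$, put $s=\varphi(y)>0$. Then $sg(s)=e^{sR(s)}\mathbb Ee^{-sz}-1\ge0$, with equality for a maximizer. ∎

## APPENDIX B

Throughout this appendix, $i$ is smaller than a suitable constant. Since $1/i=1/(1-\delta)-1$, it suffices to prove the bounds with $1/i$ in place of $1/(1-\delta)$. We write $x'$ for the next debt.

PROOF OF PROPOSITION 2 (1)

We construct a convex function of the debt whose average must rise unless downloads are denied.

*Step 1: the test function.* Put $x_0=cn/i-1$. For $v\ge x_0$, let
$$\psi(v)=\varphi(i(v-B))+(1+v-x_0)^{-2}.$$
This function is positive and decreasing. Let $F$ be the continuous function with $F=0$ on $(-\infty,x_0]$ and
$$F'(v)=\exp\int_{x_0}^v\psi\qquad(v>x_0).$$
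Then $F$ is convex and nonnegative. Its slope on $(-\infty,\rho n/i+B]$ is at most $M=F'(\rho n/i+B)$, and
$$\ln M\le1+\int_{x_0-B}^{\rho n/i}\varphi(iv)\,dv\le 1+(B+1)S+I/i. \tag{12}$$
The nonincreasing function $\varphi(iv)$ has average at least $s_1$ on $[x_0,\rho n/i]$. The same is then true on every initial segment of this interval, so
$$F'(x)\ge e^{s_1(x-x_0)}\qquad(x_0<x\le\rho n/i). \tag{13}$$

*Step 2: the drift.* We claim that there is a constant $a_1>0$ such that
$$\mathbb EF((1+i)x-z)-F(x)\ge a_1(x-x_0) \tag{14}$$
for every contract and every $x\in[0,\rho n/i]$.

For $x\le x_0$, the left side is nonnegative and the claim holds. Let $x>x_0$. By Lemma 2 we may assume that the contract is bounded. Put $y=ix$ and
$$s=\psi(x+B)=\varphi(y)+(1+B+x-x_0)^{-2}.$$
We have $\psi\ge s$ on $[x_0,x+B]$, and $F'=0$ below $x_0$. Hence $F'(x+t)\ge F'(x)e^{st}$ for $t\in[0,B]$, and the reverse inequality holds for almost every $t\in[-B,0]$. For either sign of $\xi=y-z$, it follows that
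$$F(x+\xi)-F(x)\ge F'(x)\int_0^\xi e^{st}dt.$$
By Lemma 3 and (13), the left side of (14) is at least
$$F'(x)g(s)\ge \frac{a\,e^{s_1(x-x_0)}}{(1+B+x-x_0)^{2}}.$$
This proves (14), with $a_1=\inf_{t>0}ae^{s_1t}/(t(1+B+t)^2)>0$.

*Step 3: stationarity.* Consider a sustainable norm. By Lemma 1,
$$(1+i)x-Z=x'+\rho w\le\rho n/i+B.$$
Therefore $F(x')\ge F((1+i)x-Z)-M\rho w$. Apply Jensen's inequality conditionally on the report, and then (14). At every reputation we obtain
$$\mathbb EF(x')-F(x)\ge a_1(x-x_0)-M\rho w.$$
The left side averages to zero under $\eta$. By (6), $\mathbb E_\eta x-x_0\ge1$. Hence $M\rho n\ell\ge a_1$, and (12) completes the proof. ∎

PROOF OF PROPOSITION 2 (2)

*Step 1: a family of norms.* Put $C_1=Se^{SB}/(2a)$. Choose $\gamma_0\le\min\{1,cn/4\}$ with $C_1\gamma_0^2\le\min\{1,s_1/4\}$. For $\gamma\le\gamma_0$, define
$$y_1=\min\{cu,\rho n\},\qquad x_1=\frac{y_1}{i}-2B,\qquad \Gamma=\gamma\mathbb Z\cap\Big[\frac{cn}{2i},\,x_1+B\Big].$$
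The family is indexed by a rest threshold
$$k\in K=\Big[\frac{3cn}{4i},\ \frac{cn}{i}+B+2\Big].$$
For small $i$, every $k\in K$ satisfies $cn/(2i)\le k-2B-1$ and $k\le x_1-B$.

A peer with debt $x\in\Gamma$ is assigned a mode as follows.

- If $x\ge x_1$, it is suspended. It has $w=n$ and the contract $(1,z_1^0)$.
- If $x<x_1$, it rests with probability $\min\{1,(k-x)_+\}$. It then has $w=0$ and the contract $(0,0)$.
- Otherwise it works. It has $w=0$ and a fixed bounded contract attaining $R(\varphi(ix))$. Note that $ix<cu$.

The next debt is
$$x'=(1+i)x-\rho w-z+\zeta,$$
where $\zeta$ rounds randomly to an adjacent point of $\gamma\mathbb Z$ and has conditional mean zero. A reputation is a debt together with a mode that is possible at that debt. Hence $|\Theta|\le2|\Gamma|=O(1/(i\gamma))$.

In every mode, $|x'-x|\le B$. A resting peer has $x'>x$, because $ix\ge cn/2>\gamma$. A suspended peer has $x'\le x$, because $ix\le\rho n$, $z\ge0$ and $x$ lies on the grid. Only peers with $x>k-1$ work.

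These facts show that $\Gamma$ is closed under the dynamics. They also show that every stationary distribution is supported on $x>k-B-1$. The incentive constraints (2) hold by the converse in Lemma 1. It remains to bound the loss and to obtain balance.

*Step 2: the test function.* For $v\ge k-2B-1$, let
$$\psi(v)=\varphi(i(v+B))-\big(1+(v-k-B)_+\big)^{-2}-C_1\gamma^2,$$
and let $F$ satisfy $F'(v)=\exp\int_k^v\psi$. Then $|\psi|\le S$. Since $I=\int_{cn}^{y_1}\varphi$, we have
$$\int_k^{x_1}\varphi(i(v+B))\,dv\ge \frac Ii-(3B+2)S\ge \frac{I}{2i}.$$
The integrand is nonincreasing and $x_1-k\le\rho n/i$, so its average on every initial segment is at least $s_1/2$. The inverse-square term in $\psi$ has integral $B+1$ over $[k,\infty)$. Consequently,
$$F'(x)\ge e^{s_1(x-k)/4-B-1}\qquad(k\le x\le x_1), \tag{15}$$
and $M=F'(x_1)$ satisfies
$$\ln M\ge\frac{I-C_1\rho n\gamma^2}{i}-(3B+2)S-B-1. \tag{16}$$
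Here $C_1\rho n\gamma^2\le I/4$.

*Step 3: the drift.* We distinguish three ranges of the debt.

First let $k\le x<x_1$, so that the peer works. Put
$$s=\varphi(ix)-(1+x-k)^{-2}-C_1\gamma^2 .$$
Then $|s|\le S$, and $\psi\le s$ on $[x-B,x+B]$. With $\xi=ix-z$, we get
$$\begin{aligned}\mathbb EF(x')-F(x)&\le F'(x)\,\mathbb E\int_0^{\xi+\zeta}e^{st}dt\\&\le F'(x)\big[g(s)+\tfrac12Se^{SB}\gamma^2\big]\\&\le-aF'(x)(1+x-k)^{-2}.\end{aligned}$$
The second line is Taylor's formula, using $\mathbb E[\zeta\mid\xi]=0$ and $|\zeta|\le\gamma$. The third uses Lemma 3 and the choice of $C_1$. By (15), the drift is at most $-a_2(x-k)$ for a constant $a_2>0$.

Next let $x\ge x_1$. Then $x-B\le x'\le x$ and $\mathbb E(x-x')=\rho n-ix+c\ge c$. Since $F'\ge e^{-SB}M$ on $[x_1-B,x_1+B]$, the drift is at most $-ce^{-SB}M$.

Finally, if $k-B-1<x<k$, the drift is at most $C_2=Be^{S(2B+1)}$.

Let $\eta$ be any stationary distribution, and put $\ell=\eta(x\ge x_1)$. The drift averages to zero, so
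$$a_2\,\mathbb E_\eta\big[(x-k)\mathbf 1\{k\le x<x_1\}\big]+ce^{-SB}M\ell\le C_2. \tag{17}$$
Together with (16), this gives the required bound on $\ell$. In particular $\ell=o(i)$, uniformly in $k$, $\gamma$ and $\eta$. Since $x\le\rho n/i$, the support bound and (17) also give
$$k-B-1\le\mathbb E_\eta x\le k+C_2/a_2+1. \tag{18}$$

*Step 4: balance.* By the first equality in (6), the excess supply of uploads satisfies
$$c\,\mathbb E_\eta(m-d)=i\,\mathbb E_\eta x-cn-(\rho-c)n\ell. \tag{19}$$
By (18), this is at most $-cn/4+O(i)<0$ at the left endpoint of $K$. At the right endpoint it is at least $i-o(i)>0$.

Let $K_+$ be the set of $k\in K$ for which some stationary distribution makes (19) nonnegative. Define $K_-$ likewise for nonpositive values. These sets are nonempty and cover $K$. They are closed, because the transition matrix on $\Gamma$ is continuous in $k$ and the simplex is compact. Since $K$ is connected, some $k$ lies in both.

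For this $k$, the stationary distributions form a convex set on which (19) is affine. One of them is therefore balanced, and (17) applies to it. ∎

## APPENDIX C

PROOF OF PROPOSITION 3

Let $v_1<\dots<v_J$ be the distinct debts with $iv_j\ge cn/2$, so $J\le|\Theta|$. Put $T_j=\eta(x\ge v_j)$ and $T_{J+1}=0$. Lemma 1 gives $cn\le i\,\mathbb E_\eta x\le cn/2+\rho nT_1$. Hence $T_1\ge c/(2\rho)$.

Consider the expected one-period change in $(x-v_j)_+$.

- If $x>v_j$, it is at least $\mathbb Ex'-x\ge-cu-\rho w$.
- If $x=v_j$, the report of the all-zero vector shows that it is at least $\pi(ix-\rho w)_+\ge\pi cn/2-\rho w$.
- If $x<v_j$, it is nonnegative.

Stationarity therefore gives
$$\tfrac12\pi cn\,(T_j-T_{j+1})\le cu\,T_{j+1}+\rho n\ell.$$
Thus $T_j+\ell\le C(T_{j+1}+\ell)$ for a constant $C>1$, and so $T_1\le C^J\ell$. ∎

PROOF OF PROPOSITION 4

(1) Let $D(q\|p)$ denote the relative entropy between Bernoulli distributions. For $s>0$, put
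$$q(s)=\frac{pe^{-sc/p}}{\varepsilon+pe^{-sc/p}}<p .$$
Direct calculation gives
$$D(q(s)\|p)+\frac{sc\,q(s)}p=-\ln\big(\varepsilon+pe^{-sc/p}\big). \tag{20}$$
Fix a contract under any review rule. Suppose that the peer attempts each upload independently with probability $q(s)/p$, and let $Q$ be the law of its delivery vector. By (4), $\mathbb E_Qz\le cm\,q(s)/p$. A change of measure, Jensen's inequality and (20) give
$$\ln\mathbb Ee^{-sz}\ge-s\,\mathbb E_Qz-mD(q(s)\|p)\ge m\ln\big(\varepsilon+pe^{-sc/p}\big).$$
Since $m\le u$, $R(s)$ is at most the right side of (10). The piece rate $c/p$ with quota $u$ satisfies (4) with equality and attains this bound.

(2) A one-bit contract with $m\ge1$ has mean $cm$ and pays at most zero on failure. It is therefore a mean-preserving spread of $z_m^0$. So $z_m^0$ is optimal for its quota, which gives (11).

(3) Substitute $s=t\ln(1/\varepsilon)$ in the second integral of (8). As $\varepsilon\to0$,
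$$R_{\rm cnt}\to\min\{cu,u/t\},\qquad R_{\rm bit}\to\min\{cu,1/t\}.$$
Both functions are at most $u/t$. The integrands are thus bounded by $rn$ and vanish for $t>u/(cn)$, so dominated convergence applies. It remains to note that, for $h\in\{1,u\}$,
$$\int_0^\infty\big[\min\{cu,rn,h/t\}-cn\big]_+dt=h\ln\frac{\min\{cu,rn\}}{cn}.\quad ∎$$

## APPENDIX D

PROOF OF PROPOSITION 5

We use a change of measure, as is usual for large-deviation lower bounds. Here $R$ and $\varphi$ refer to the counting review. Fix $\Delta\in(0,cn/2)$. Constants may depend on $\Delta$ but not on the protocol.

*Step 1: a free-riding schedule.* Define deterministic sequences by $x_0=(cn-\Delta)/i$ and
$$\sigma_t=\varphi(ix_t)+\Delta,\qquad q_t=q(\sigma_t),\qquad x_{t+1}=(1+i)x_t-cuq_t/p.$$
Since $R(\sigma_t)\le ix_t$, equations (10) and (20) give
$$uD(q_t\|p)=\sigma_t\big(R(\sigma_t)-cuq_t/p\big)\le \sigma_t(x_{t+1}-x_t). \tag{21}$$
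By induction, $x_t$ increases and $\sigma_t\in[\Delta,\varphi(cn/2)+\Delta]$. By (21), the increments of $x_t$ are then bounded below by a positive constant.

Let $T$ be the first time with $ix_T\ge\rho n$. Then $T=O(1/i)$, and the increments before $T$ are at most $\rho n$. Summing (21) gives a Riemann sum, so
$$\sum_{t<T}uD(q_t\|p)\le\frac{I_\Delta+o(1)}{i},\qquad I_\Delta=\int_{cn-\Delta}^{\rho n}(\varphi(y)+\Delta)\,dy. \tag{22}$$

*Step 2: the deviation.* Let a uniformly drawn peer simulate its equilibrium strategy. When the strategy calls for $m_t\ge1$ attempts in a period $t<T$, the peer carries out each one independently with probability $\hat q_t/p$, where
$$\hat q_t=\min\{p,\ uq_t/m_t\}\in[q_t,p].$$
In the simulation, it records omitted attempts as lost. From period $T$ on, it attempts nothing. Its expected cost in a period $t<T$ is at most $cuq_t/p$.

Let $P$ be the equilibrium law of the peer's identity and of the whole history before $T$. Let $Q$ be the corresponding law under the deviation, with omissions recorded as losses. Nobody else can distinguish an omission from a loss. Hence the conditional probabilities defining $P$ and $Q$ differ only in this peer's deliveries, where $\hat q_t$ replaces $p$.

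It follows that $\Lambda=\ln(dQ/dP)$ is a sum of $T$ uniformly bounded terms. Their conditional means under $Q$ are $m_tD(\hat q_t\|p)\le uD(q_t\|p)$. The centered sum is a martingale with variance $O(T)$. By (22) and Chebyshev's inequality,
$$Q\big(\Lambda>(I_\Delta+\Delta)/i\big)=O(i). \tag{23}$$

*Step 3: the deviation must be punished.* Put
$$W=(1-\delta)\sum_{t<T}\delta^t(1-d_t/n)\in[0,1].$$
Then $\mathbb E_PW\le\ell$. Since $1+i=1/\delta$, the bound on the costs telescopes:
$$(1-\delta)\sum_{t<T}\delta^t\,\frac{cuq_t}{p}=ix_0-\delta^Tix_T\le cn-\Delta-\delta^T\rho n.$$
The deviator's expected utility, multiplied by $1-\delta$, is therefore at least
$$\rho n(1-\delta^T)-\rho n\,\mathbb E_QW-(cn-\Delta-\delta^T\rho n)=(\rho-c)n+\Delta-\rho n\,\mathbb E_QW.$$
On the same scale, the average equilibrium utility is at most $(\rho-c)n$. No peer gains by deviating, so $\mathbb E_QW\ge\Delta/(\rho n)$.

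On the other hand, (23) gives
$$\mathbb E_QW\le e^{(I_\Delta+\Delta)/i}\,\mathbb E_PW+O(i).$$
For small $i$, we conclude that
$$\ell\ge\frac{\Delta}{2\rho n}\,e^{-(I_\Delta+\Delta)/i}.$$
Since $I_\Delta\to I_{\rm cnt}$ as $\Delta\to0$, the proposition follows. ∎
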